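\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{The Optimal Competitive Ratio for Online Stacking\\ with Capacity $h$ Is $\Theta(\sqrt{h})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online stacking, items arrive one at a time, announce their departure times, and must immediately be placed in stacks of capacity $h$ so that no item ever blocks another. The goal is to use few stacks. Olsen and Gross showed that this can be done asymptotically optimally if the $n$ storage intervals are i.i.d.\ with a bounded density and $h=o(\sqrt n)$. We determine what can be achieved with no assumption on the input. We present a deterministic polynomial time algorithm with competitive ratio at most $\sqrt{8h}+3$, and we prove that no algorithm, even a randomized one, has a ratio below $\sqrt{h/8}$. As far as we know, the previous bounds in terms of $h$ were the trivial upper bound $h$ and a logarithmic lower bound. On every instance, our algorithm uses at most $\omega'/h+\sqrt{8\omega\omega'}+2\omega$ stacks, where $\omega'$ is the largest number of items present at once and $\omega$ is the largest number of pairwise conflicting items. It is therefore asymptotically optimal whenever $\omega/\omega'=o(1/h^2)$. For $h\ge 2$, we show that no weaker bound on $\omega/\omega'$ is sufficient for any online algorithm.
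\end{abstract}

\section{Introduction}

Container yards, ships and dead-end railway tracks all store items in LIFO stacks. An item that is placed above an item with an earlier departure has to be moved again later, and an operator would like to avoid such moves without occupying too much ground.

We study the model of Olsen and Gross~\cite{OG}. Item $i$ arrives at time $x_i$ and reveals its departure time $y_i$. It must be put on a stack at once, with no knowledge of later items, and it stays there until it departs. It may only be put above items that depart later, and a stack holds at most $h$ items. The cost is the largest number of stacks in use at any time.

Olsen and Gross proved that a simple online algorithm has a competitive ratio that tends to $1$ in probability when $h=o(\sqrt n)$ and the $n$ pairs $(x_i,y_i)$ are drawn i.i.d.\ from an unknown distribution with a bounded density. Their result raises two questions. How much must an online algorithm lose when the input is arbitrary? And which property of the input makes asymptotic optimality possible? We answer the first question up to a constant factor, and we give a sharp deterministic criterion for the second.

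\subsection{Contribution}

Two items \emph{overlap} if one of them arrives while the other is present and departs after it. Such items cannot share a stack. Let $\omega$ be the largest number of pairwise overlapping items, and let $\omega'\geq\omega$ be the largest number of items present at the same time. The optimal offline number of stacks, $\chi_h$, satisfies
\begin{equation}\label{eq:opt}
\chi_h\ \ge\ \max\{\omega,\ \omega'/h\}\enspace .
\end{equation}
An algorithm is \emph{$\alpha$-competitive} on a class of instances if its expected cost on every instance in the class is at most $\alpha\chi_h$ plus a constant independent of the instance. The instance is always fixed before the random choices of the algorithm are made. Giving each item a stack of its own is $h$-competitive by~(\ref{eq:opt}).

We present a deterministic polynomial time online algorithm, Algorithm Z, that needs no advance information on the instance. Let $\chi'_h$ denote the number of stacks it uses. Our main theorem says that its competitive ratio is optimal up to a constant factor for every capacity.

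\begin{theorem}\label{thm:main}
Let $h\ge1$.
\begin{enumerate}
\item[(a)] On every instance, Algorithm Z satisfies
\begin{equation}\label{eq:main}
\chi'_h\ \le\ \frac{\omega'}{h}+\sqrt{8\omega\omega'}+2\omega\ \le\ \left(\sqrt{8h}+3\right)\chi_h\enspace .
\end{equation}
\item[(b)] For every randomized online algorithm, there are instances with arbitrarily large $\chi_h$ on which its expected number of stacks is at least $\sqrt{h/8}\cdot\chi_h$.
\end{enumerate}
\end{theorem}

The first bound in~(\ref{eq:main}) is close to $\chi_h$ when $\omega/\omega'$ is small enough. The next theorem shows that Algorithm Z exploits this as far as possible. For $0<\rho\le1$, let $\alpha(h,\rho)$ be the infimum of the competitive ratios of randomized online algorithms on the instances with $\omega\le\rho\,\omega'$.

\begin{theorem}\label{thm:threshold}
With absolute implied constants,
$$\alpha(h,\rho)=\Theta\left(1+\min\{\sqrt h,\ h\sqrt\rho\}\right)\enspace .$$
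Along any sequence of pairs $(h,\rho)$ with $h\ge2$, we have $\alpha(h,\rho)\to1$ if and only if $h^2\rho\to0$. Both upper bounds are attained by Algorithm Z.
\end{theorem}

We draw two consequences for random input. First, for fixed $h$, asymptotic optimality extends to adversarial arrival times, dependent storage times and very long horizons, under the conditions of Corollary~\ref{cor:random}. Second, the density assumption of Olsen and Gross cannot simply be removed: the lower bound $\sqrt{h/8}$ persists for i.i.d.\ intervals from an unknown distribution without a density (Corollary~\ref{cor:iid}).

Our last theorem is mainly of interest for very tall stacks. Let $c$ be the minimum number of chains of nested intervals into which the instance can be partitioned.

\begin{theorem}\label{thm:tall}
\begin{enumerate}
\item[(a)] There is a deterministic polynomial time online algorithm that uses at most
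$$\frac{\omega'}{h}+O\left(\min\{\sqrt{\omega\omega'},\ \omega\log^2 n,\ c\}\right)$$
stacks on every instance with $n\ge2$ items. In particular, it is $O(\log^2n)$-competitive for every capacity, including $h=\infty$.
\item[(b)] Let $h=\infty$. On instances where the longest storage time is at most $\mu$ times the shortest, every randomized online algorithm has competitive ratio at least $(\frac14-o(1))\ln\mu/\ln\ln\mu$ as $\mu\to\infty$.
\end{enumerate}
\end{theorem}

In the model of Olsen and Gross, $c=O(\sqrt n)$ and $\omega'=\Omega(n)$ with high probability~\cite[Lemmas 4 and 5]{OG}. The algorithm in part (a) thus keeps their ratio $1+O(hn^{-1/2})$ in that model, while being $O(\sqrt h)$-competitive on all instances.

\subsection{Related Work}

Offline stacking is NP-hard for unbounded capacity~\cite{Avriel} and for each fixed $h\ge6$~\cite{Cornelsen}. Demange, Di Stefano and Leroy-Beaulieu~\cite{DDL} studied the online problem. They ruled out a constant competitive ratio for unbounded capacity, and they obtained upper and lower bounds close to $2$ for bounded capacity under the \emph{midnight condition}, which requires all items to be present at a common time. Demange and Olsen~\cite{DO} obtained the ratio $O(\log\mu)$ by splitting the input into parts that satisfy this condition. By Theorem~\ref{thm:tall}(b), their ratio for unbounded capacity is optimal up to a factor $O(\log\log\mu)$. We know of no earlier upper bound $o(h)$ that depends on $h$ alone and holds for all instances.

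The algorithm of Olsen and Gross~\cite{OG} uses at most $\omega'/h+c$ stacks. Its worst-case ratio is linear in $h$: on the intervals $[3i,10h-i]$ and $[3i+1,3i+2]$, $1\le i<h$, it uses $h-1$ stacks where one is enough. Recently, Olsen~\cite{Olsen} showed that $\omega'/h+\lceil p/2\rceil$ stacks suffice online when there are only $p$ possible arrival and departure times. Both papers turn a coloring into a stacking in the way that we recall in Lemma~\ref{lem:capacity}.

Online coloring of overlapping intervals also underlies the construction by Pawlik et al.~\cite{Pawlik} of triangle-free geometric graphs with large chromatic number; see Krawczyk and Walczak~\cite{KW}. There, an adversary forces $\Omega(\log n)$ colors on $n$ intervals that can be colored with $O(1)$ colors offline. Taking $n\le h$ gives the lower bound $\Omega(\log h)$ for stacking. For fixed $\omega$, Krawczyk and Walczak also show that $O(\log n)$ colors suffice online if no two overlapping intervals contain a common third.

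Our adversary shares with this line of work the idea of recursively building a nested family with many colors, and its gain of one half per level resembles the weighted argument of Walczak~\cite{Walczak}. The difference is that our adversary keeps only one recursive copy alive at a time, so the number of items present grows quadratically in the number of levels instead of exponentially. The cut points of our algorithm play a role similar to the pillars that Davies and McCarty~\cite{DM} use for offline coloring.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} fixes the terminology and recalls two known tools. Algorithm Z is described in Section~\ref{sec:algorithm}. Section~\ref{sec:analysis} contains its analysis, the lower bound construction and the proof of Theorem~\ref{thm:main}. Theorem~\ref{thm:threshold} and the results on random input are proved in Section~\ref{sec:asymptotic}, and Theorem~\ref{thm:tall} is proved in Section~\ref{sec:tall}.

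\section{Preliminaries}\label{sec:prelim}

\subsection{Connections to Graph Coloring}

We identify item $i$ with the interval $I_i=[x_i,y_i]$. All endpoints are distinct, and the intervals are presented in order of increasing left endpoints. An item is \emph{present} at the times in its interval. For $i<j$, the intervals $I_i$ and $I_j$ overlap if $x_i<x_j<y_i<y_j$. A coloring is \emph{proper} if overlapping intervals get different colors. A \emph{chain} is a set of pairwise nested intervals.

\begin{definition}[\cite{OG}]
The $h$-OVERLAP-COLORING problem asks for a proper coloring with as few colors as possible in which no point lies in more than $h$ intervals of the same color.
\end{definition}

Since empty stacks can be reused, this is the stacking problem, with one color for each stack. The following lemma, which is essentially in~\cite[Lemma 2]{OG} and~\cite[Theorem 1]{Olsen}, allows us to design our algorithms without regard to $h$.

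\begin{lemma}\label{lem:capacity}
A proper coloring with $k$ colors can be converted into a solution with at most $\omega'/h+k$ stacks. The conversion works online and does not need to know $k$.
\end{lemma}

\begin{proof}
Put an arriving item on a nonempty, nonfull stack of items of its own color if there is one, and on an empty stack otherwise. The present items of one color form a chain and leave in the reverse order of their arrival. The placement is therefore legal, and among the nonempty stacks of a color, only the most recently started one can be nonfull. At any time there are at most $\omega'/h$ full stacks and at most $k$ other nonempty stacks.
\end{proof}

\subsection{Increasing Subsequences and Patience Sorting}

Let $\mathcal B$ be a set of intervals. The \emph{rank} of $I$ in $\mathcal B$ is the largest $g$ for which there are $J_1,\dots,J_g=I$ in $\mathcal B$ with increasing left endpoints and increasing right endpoints. It depends only on the intervals that arrive no later than $I$. It is the number of the pile on which Patience Sorting~\cite{AD} puts the departure time of $I$.

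\begin{lemma}\label{lem:rank}
Intervals of the same rank in $\mathcal B$ are nested. The largest rank is the minimum number of chains that partition $\mathcal B$. If the intervals of $\mathcal B$ have a common point and the rank $g$ occurs, then $\mathcal B$ contains $g$ pairwise overlapping intervals.
\end{lemma}

\begin{proof}
If $J$ both arrives and departs before $I$, then $I$ has a larger rank than $J$. This proves the first claim. No two of the intervals $J_1,\dots,J_g$ in the definition are nested. Hence they lie in different chains of any partition, and they overlap pairwise if they have a common point.
\end{proof}

\section{The Algorithm}\label{sec:algorithm}

An arriving item must avoid the colors of all present items that depart before it. The danger is that items with early departures use up every color, so that an item with a late departure needs a new one. To prevent this, we divide the future into zones and set aside some colors for each zone. The items that arrive for a zone before time reaches it satisfy the midnight condition, so $\omega$ colors per zone are enough for them. If a zone starts with about $K$ items, then $O(\omega\omega'/K)$ colors are set aside, and only about $K+\omega$ colors occur in a zone when time reaches it. We choose $K$ to balance these terms.

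The algorithm maintains \emph{cut points} $\infty=p_0>p_1>\dots>p_s$, where initially $s=0$. For $1\le j\le s$, \emph{zone} $j$ is the time interval $[p_j,p_{j-1})$. A present item is \emph{in} the zone that contains its departure time. The present items that depart before $p_s$ form the \emph{front}. Zone $j$ has an ordered list $R_j$ of colors, called its \emph{reserve}, and a set $\mathcal B_j$ of items, called its \emph{batch}.

Colors are created as they are needed. A color that has been created is \emph{available} if it is in no reserve and on no item of the front. To \emph{take} $m$ colors means to choose $m$ available colors, after creating just enough new ones if fewer than $m$ are available. Fig.~\ref{fig:alg} shows how an item is colored. The arriving item is not counted as a member of a zone or of the front until Step 5.

\begin{figure}[ht]
\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
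\textbf{Algorithm Z}, on the arrival of $I=[x,y]$:

\smallskip
Let $r$ and $d$ be the values of $\omega$ and $\omega'$ for the input so far, including $I$, and let $K=\lfloor\sqrt{2rd}\rfloor$.
\begin{description}
\item[Step 1 (expire).] Delete every zone $j$ with $p_j<x$, and forget its reserve and batch.
\item[Step 2 (merge).] While two consecutive zones $j$ and $j+1$ together have at most $K$ items, replace them by the zone $[p_{j+1},p_{j-1})$ with reserve $R_j$ and batch $\mathcal B_j$. Forget $R_{j+1}$ and $\mathcal B_{j+1}$, and renumber the zones.
\item[Step 3 (extend).] If $I$ has increased $r$, create one new color for each reserve and append it to that reserve.
\item[Step 4 (cut).] While the front has at least $K$ items: take $r$ colors to form $R_{s+1}$, let $p_{s+1}$ be the $K$'th latest departure time in the front, let $\mathcal B_{s+1}=\emptyset$, and increase $s$ by one.
\item[Step 5 (color).] If $y<p_s$, take one color and give it to $I$. Otherwise, let $j$ be the zone containing $y$, add $I$ to $\mathcal B_j$, and give $I$ the $g$'th color of $R_j$, where $g$ is the rank of $I$ in $\mathcal B_j$.
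\end{description}
Put $I$ on a stack according to its color, as in Lemma~\ref{lem:capacity}.
\end{minipage}}
\end{center}
\caption{The processing of one item.}
\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:proper}
Algorithm Z is well defined, runs in polynomial time and produces a proper coloring.
\end{lemma}

\begin{proof}
One item increases $r$ by at most one, so every reserve has exactly $r$ colors after Step 3. The departure times of the members of $\mathcal B_j$ lie in zone $j$, and $p_j>x$ after Step 1. Thus all members of $\mathcal B_j$ contain $x$, and Lemma~\ref{lem:rank} gives $g\le r$ in Step 5.

We claim that the reserves are always pairwise disjoint and that the following holds for every zone $j$:
\begin{quote}
$(*)$ A present item that has a color in $R_j$ and departs before $p_{j-1}$ belongs to $\mathcal B_j$.
\end{quote}
Departures and Step 1 clearly preserve the claim. So does Step 2, because each surviving reserve keeps its batch and the right end of its zone. Step 3 only adds colors that have never been used. In Step 4, the items departing before the right end $p_s$ of the new zone are exactly those of the current front, and $R_{s+1}$ avoids their colors and all other reserves. In Step 5, the item either gets a color outside all reserves, or gets a color of $R_j$ and joins $\mathcal B_j$. This proves the claim.

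Let $J$ be an earlier item that overlaps $I$, so $J$ is present and departs before $y$. If $y<p_s$, then $J$ is in the front and its color is not available. Suppose that $y$ is in zone $j$ and that $J$ has the same color as $I$. By $(*)$, $J$ belongs to $\mathcal B_j$. Batches and reserves change only by appending, so $I$ and $J$ have the same rank in $\mathcal B_j$. They are then nested by Lemma~\ref{lem:rank}, a contradiction.

To update $r$, it is enough to compute the rank of $I$ among the items present at time $x$. All other operations are plainly polynomial.
\end{proof}

\section{Competitive Analysis}\label{sec:analysis}

\subsection{The Upper Bound}

\begin{lemma}\label{lem:sizes}
From the end of Step 2 until the arriving item is colored, the front has at most $K+r$ different colors, and
\begin{equation}\label{eq:zones}
s\le\sqrt{2d/r}+1\enspace .
\end{equation}
\end{lemma}

\begin{proof}
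The values $r$ and $K$ never decrease. A zone has at most $K$ items when it is formed in Step 2 or Step 4, and every item that arrives for it afterwards joins its batch. Hence the items of a zone have at most $K+r$ colors.

After the previous item was colored, the front had at most $K$ items. If Step 1 deletes no zone, then the front is now a subset of those items. Otherwise, it is a subset of the items of a single deleted zone, namely the one containing $x$. In both cases it has at most $K+r$ colors, and Steps 2--4 add nothing to it.

After Step 1, every zone $j$ is nonempty, since $p_j$ is the departure time of a present item. After Step 2, any two consecutive zones together have at least $K+1$ items. Step 4 preserves this, because a new zone has exactly $K$ items. Therefore $\lfloor s/2\rfloor(K+1)\le d$, and~(\ref{eq:zones}) follows from $K+1>\sqrt{2rd}$.
\end{proof}

\begin{lemma}\label{lem:colors}
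Algorithm Z creates at most $\sqrt{8\omega\omega'}+2\omega$ colors.
\end{lemma}

\begin{proof}
Let $F(r,d)=\sqrt{8rd}+2r$, which is nondecreasing in both arguments. We show by induction that the number $N$ of colors created so far is at most $F(r,d)$.

If Step 3 creates colors, then $N\le F(r-1,d)$ before the step, and it creates $s$ colors. This is within the bound by~(\ref{eq:zones}), since
$$F(r,d)-F(r-1,d)=\frac{\sqrt{8d}}{\sqrt r+\sqrt{r-1}}+2\ \ge\ \sqrt{2d/r}+2\enspace .$$
If an iteration of Step 4 creates a color, then at its end every color is in one of the $s$ reserves or was on the front at the start of the iteration. Lemma~\ref{lem:sizes} gives
$$N\le sr+K+r\le\left(\sqrt{2rd}+r\right)+\sqrt{2rd}+r=F(r,d)\enspace .$$
If Step 5 creates a color, then every older color is in a reserve or on one of the at most $K-1$ items of the front. Then $N\le sr+K\le F(r,d)$.
\end{proof}

\subsection{The Lower Bound}\label{sec:lower}

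A \emph{skeleton} is a sequence of intervals with distinct integer endpoints and increasing left endpoints. Given an integer $w\ge1$, we turn a skeleton into an instance by replacing each interval $[a,b]$ with the \emph{bundle} of $w$ items
$$[a+u,\,b+u],\qquad u\in\left\{\tfrac1{w+1},\dots,\tfrac w{w+1}\right\}\enspace .$$
The items of a bundle overlap pairwise. Items of different bundles overlap if and only if their skeleton intervals do.

Fix a randomized online algorithm that produces proper colorings. Every stacking algorithm is of this kind, with stacks as colors. For a set $A$ of skeleton intervals, let $C(A)$ be the random set of colors on their bundles, and let
$$\varphi(A)=E\,|C(A)|\,/\,w\enspace .$$
This number does not change when more intervals are appended to the skeleton. We may therefore consult $\varphi$ while we build the skeleton, and the result is a fixed instance that does not depend on the random choices of the algorithm.

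Suppose that $J$ overlaps every interval in a set $W$. The set $C(\{J\})$ has $w$ colors and is disjoint from $C(W)$. For any set $A$, at most $|C(A)\setminus C(W)|$ of these colors are therefore in $C(A)$. Taking expectations, we get
\begin{equation}\label{eq:gain}
\varphi(A\cup\{J\})-\varphi(A)\ \ge\ 1-\big(\varphi(A\cup W)-\varphi(W)\big)\enspace .
\end{equation}
So either $A$ adds many colors to $W$, or $J$ adds many colors to $A$. In the first case the adversary has improved on $W$. In the second case it keeps $J$, lets all of $W$ depart, and tries again.

Let $\ell_k=1+k(k-1)/2$, and let $T_1=4$ and $T_k=kT_{k-1}+k+1$.

\begin{lemma}\label{lem:adversary}
Let $k\ge1$ and $a$ be integers. Consider a skeleton with all left endpoints at most $a$ and with no endpoint in the window $(a,a+T_k)$. We can append a sequence $S$ of intervals inside this window and choose an integer $t$ in the window, larger than all left endpoints and different from all right endpoints, such that the following hold for the set $W$ of intervals of $S$ that contain $t$.
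\begin{enumerate}
\item[(i)] $\varphi(W)\ge(k+1)/2$.
\item[(ii)] $|W|\le\ell_k$, and no point lies in more than $\ell_k+1$ intervals of $S$.
\item[(iii)] Each interval of $S$ overlaps at most one later interval of $S$, and an interval of $W$ overlaps no later interval of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=1$, append $[a+1,a+3]$ and let $t=a+2$.

For $k\ge2$, start with $A_0=\emptyset$ and play rounds $i=1,\dots,k$. In round $i$, apply the lemma for $k-1$ to the subwindow $(a+(i-1)T_{k-1},\,a+iT_{k-1})$. This gives $S_i$, $t_i$ and $W_i$ with $\varphi(W_i)\ge k/2$.
\begin{itemize}
\item If $\varphi(A_{i-1}\cup W_i)\ge(k+1)/2$, stop with $t=t_i$.
\item Otherwise, append $J_i=[t_i,\,a+T_k-i]$ and let $A_i=A_{i-1}\cup\{J_i\}$.
\end{itemize}
If no round stops, let $t=a+kT_{k-1}$. The intervals $J_i$ are nested and end after $a+kT_{k-1}$. Thus $J_i$ contains all later subwindows and overlaps every interval of $W_i$.

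(i) If round $i$ stops, then $W=A_{i-1}\cup W_i$ and we are done. Otherwise $W=A_k$. We have $\varphi(A_1)=1$, and~(\ref{eq:gain}) gives
$$\varphi(A_i)-\varphi(A_{i-1})\ge1-\left(\frac{k+1}2-\frac k2\right)=\frac12$$
for $2\le i\le k$. Hence $\varphi(A_k)\ge(k+1)/2$.

(ii) We have $|W|\le\max\{k-1+\ell_{k-1},\,k\}=\ell_k$. A point of the $i$'th subwindow that is smaller than $t_i$ lies only in intervals of $A_{i-1}\cup S_i$, and hence in at most $(k-1)+(\ell_{k-1}+1)=\ell_k+1$ intervals. Any other point of that subwindow lies only in intervals of $A_{i-1}\cup W_i$ and possibly in $J_i$, which gives the same bound. All remaining points lie in at most $k$ intervals.

(iii) The interval $J_i$ contains all later intervals of $S$. An interval of $S_i\setminus W_i$ ends before $t_i$, so it overlaps no later interval outside $S_i$. An interval of $W_i$ overlaps no later interval except $J_i$, and if round $i$ stops, then $J_i$ is not appended.
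\end{proof}

\begin{lemma}\label{lem:hard}
Let $k,w\ge1$ and $D_k=2+k(k-1)/2$. For every randomized online algorithm, there is an instance with the following properties.
\begin{enumerate}
\item[(i)] At some time $t$ after the last arrival, not an endpoint, the present items have at least $(k+1)w/2$ colors in expectation.
\item[(ii)] There is a proper coloring with at most $2w$ colors in which at most $D_k$ items of each color are present at any time. Moreover, $w\le\omega\le2w$ and $\omega'\le wD_k$.
\item[(iii)] All storage times are between $1$ and $7\cdot k!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:adversary} to the empty skeleton with $a=0$. This gives (i). The overlap graph of the skeleton is a forest, since the earliest interval on a cycle would overlap two later intervals. Color this forest with two colors, and color an item with the pair consisting of the color of its skeleton interval and its shift $u$. This coloring is proper and uses each color at most once in each bundle. If an item contains the point $z$, then its skeleton interval contains $\lfloor z\rfloor$. So at most $\ell_k+1=D_k$ bundles have items present at any time, and (ii) follows. Finally, $T_k/k!=4+\sum_{j=2}^k(j+1)/j!<7$, which gives (iii).
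\end{proof}

We will use the following choice of $k$. For an integer $D\ge8$,
\begin{equation}\label{eq:k}
k=\lfloor\sqrt{2D}\rfloor\quad\mbox{satisfies}\quad D_k\le2+D-\frac k2\le D\quad\mbox{and}\quad\frac{k+1}2>\sqrt{D/2}\enspace .
\end{equation}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
The first inequality in~(\ref{eq:main}) follows from Lemmas~\ref{lem:capacity}, \ref{lem:proper} and~\ref{lem:colors}. The second follows from $\omega\le\chi_h$ and $\omega'\le h\chi_h$.

Part (b) is trivial for $h\le8$. For $h>8$, use Lemma~\ref{lem:hard} with the value of $k$ from~(\ref{eq:k}) for $D=h$. The coloring in Lemma~\ref{lem:hard}(ii) respects the capacity, so $w\le\chi_h\le2w$. The algorithm uses at least $w\sqrt{h/2}\ge\sqrt{h/8}\cdot\chi_h$ stacks in expectation, and $w$ is arbitrary.
\end{proof}

\section{Asymptotic Optimality}\label{sec:asymptotic}

\subsection{A Sharp Criterion}

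We first show that every algorithm can be made to waste $\Omega(hw)$ stacks on an instance with $\omega\le2w$.

\begin{lemma}\label{lem:waste}
Let $h\ge2$ and $w\ge1$. For every randomized online stacking algorithm, there is an instance $\mathcal P$ with $\omega\le2w$ and $\chi_h(\mathcal P)\le hw$, and a time $t$ after the last arrival, not an endpoint, at which the expected number of nonempty stacks is at least $\chi_h(\mathcal P)+hw/600$.
\end{lemma}

\begin{proof}
For $h\ge24$, use Lemma~\ref{lem:hard} with $k=\lfloor h/2\rfloor$. Lemma~\ref{lem:capacity} gives
$$\chi_h(\mathcal P)\le2w+\frac{wD_k}h\le w\left(2+\frac2h+\frac{k-1}4\right)\le hw\enspace .$$
The expected number of nonempty stacks exceeds $\chi_h(\mathcal P)$ by at least
$$w\left(\frac{k-5}4-\frac2h\right)\ge w\left(\frac{h-11}8-\frac1{12}\right)\ge\frac{hw}{16}\enspace .$$

For $2\le h\le23$, let $t=h+2$ and consider the skeleton intervals
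$$J_0=[0,2h+4],\qquad J_i=[i,2h+3-i]\ \ (1\le i\le h),\qquad J^*=[h+1,2h+3]\enspace ,$$
all of which contain $t$. First present the bundles of $J_0,\dots,J_{h-1}$, which fit in $w$ stacks. Let $w+X$ be the number of stacks on which the algorithm puts them. If $E(X)\ge w/(h+1)$, stop.

Otherwise, present the bundles of $J_h$ and $J^*$. Now $2w$ stacks suffice offline: $w$ for $J_1,\dots,J_h$ and $w$ for $J_0,J^*$. The $2w$ new items overlap pairwise, and the nonempty stacks of the algorithm have only $hX$ free places in total. The algorithm thus ends with at least $3w-hX$ nonempty stacks, which is at least $2w+w/(h+1)$ in expectation. In both cases the excess is at least $w/(h+1)\ge hw/600$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:threshold})]
If $\omega\le\rho\,\omega'$, then~(\ref{eq:opt}) and~(\ref{eq:main}) give
\begin{equation}\label{eq:rho}
\frac{\chi'_h}{\chi_h}\le1+h\left(\sqrt{8\rho}+2\rho\right)\le1+5h\sqrt\rho\enspace .
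\end{equation}
Together with Theorem~\ref{thm:main}(a), this proves both upper bounds.

For the order of $\alpha(h,\rho)$, let $D=\lceil\max\{h,2/\rho,8\}\rceil$ and take the instance of Lemma~\ref{lem:hard} with $k$ as in~(\ref{eq:k}). After all its items have departed, present a chain of $wD$ items. Then $\omega'=wD$ and $\omega\le2w\le\rho\,\omega'$. Lemma~\ref{lem:capacity} gives $\chi_h\le2w+wD/h\le3wD/h$, while the algorithm uses at least $w\sqrt{D/2}$ stacks in expectation. Letting $w\to\infty$, we obtain
$$\alpha(h,\rho)\ge\frac h{3\sqrt{2D}}=\Omega\left(\min\{\sqrt h,\ h\sqrt\rho\}\right)\enspace ,$$
and trivially $\alpha(h,\rho)\ge1$.

It remains to show that $h^2\rho\to0$ is necessary for $\alpha(h,\rho)\to1$. Take $\mathcal P$ and $t$ from Lemma~\ref{lem:waste}, and let $M=\lceil3w/(\rho h)\rceil$. Append a chain of $hM$ items that arrive just after $t$, before any further departure, and that depart after all items of $\mathcal P$. The new instance has $\omega\le2w+1\le\rho hM\le\rho\,\omega'$, and $\chi_h\le\chi_h(\mathcal P)+M\le hw+M$. The new items overlap all items present at time $t$, so the algorithm needs at least $M$ further stacks for them. Its expected cost is therefore at least $\chi_h+hw/600$. Letting $w\to\infty$ gives
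$$\alpha(h,\rho)\ge1+\frac{h^2\rho}{600\,(h^2\rho+3)}\enspace ,$$
which completes the proof.
\end{proof}

\subsection{Random Instances}

By~(\ref{eq:rho}), randomness is needed only to keep $\omega/\omega'$ small. This requires neither independence nor a bounded time horizon.

\begin{corollary}\label{cor:random}
Fix any $n\geq 2$ arrival times such that every closed interval of length $1$ contains at most $\lambda$ of them. Suppose that each storage time lies in $(0,1]$ and has a density bounded by $B$ conditionally on the earlier storage times. Then, with probability at least $1-1/n$,
$$\omega\le\max\{6\sqrt{B\lambda},\ 2\log_2n\}\enspace .$$
In particular, let $h$ be fixed and $\lambda\to\infty$. If $B=o(\lambda)$, $\log n=o(\lambda)$, and $\omega'=\Omega(\lambda)$ with high probability, then $\chi'_h/\chi_h\to1$ in probability.
\end{corollary}

\begin{proof}
Let $m$ be the displayed maximum, rounded up. If $m$ items overlap pairwise and the first one arrives at time $x$, then they all arrive in $[x,x+1]$, and their departure times form an increasing sequence in $[x,x+2]$. There are at most $n\lambda^m/m!$ candidate sets. The departure times of such a set have a joint density bounded by $B^m$. Hence
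$$P(\omega\ge m)\le n\,\frac{\lambda^m}{m!}\cdot\frac{(2B)^m}{m!}\le n\left(\frac{2e^2B\lambda}{m^2}\right)^m\le n2^{-m}\le\frac1n\enspace .$$
The last statement follows from~(\ref{eq:rho}).
\end{proof}

Such an instance contains at least $n/\lambda$ disjoint intervals, so $c\ge n/\lambda$, whereas $\omega'\le\lambda$. The earlier bound $\omega'/h+c$ therefore gives no information once $n\ge\lambda^2$.

In the opposite direction, independence alone does not help.

\begin{corollary}\label{cor:iid}
For every $h$ and every randomized online algorithm, even one that is told $n$, there is a distribution of intervals in $[0,1]$ such that $n$ i.i.d.\ samples have distinct endpoints almost surely and
$$\limsup_{n\to\infty}\frac{E(\mbox{number of stacks used})}{E(\chi_h)}\ge\sqrt{h/8}\enspace .$$
\end{corollary}

\begin{proof}
We may assume $h>8$. Let $k=\lfloor\sqrt{2h}\rfloor$ and $T=T_k$, and rescale $[0,1]$ to $[0,3T+1]$. Fix $n$ and let $w=n/T$. Independently give each of $n$ items a uniform label in $\{1,\dots,T\}$ and a uniform shift $u\in(0,1)$. Let the bundle of the $i$'th skeleton interval $[a,b]$ consist of the items $[a+u,b+u]$ with label $i$.

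Define $\varphi$ as in Section~\ref{sec:lower}, with the expectation taken also over the labels and shifts. A bundle has $w$ items in expectation, so~(\ref{eq:gain}) and Lemma~\ref{lem:adversary} hold with the same proofs. The resulting skeleton has fewer than $T$ intervals. Pad it to exactly $T$ intervals with disjoint unit intervals in $[T+1,3T]$.

The instance now consists of $n$ i.i.d.\ samples from a distribution determined by the skeleton. The algorithm uses at least $w\sqrt{h/2}$ stacks in expectation. As in Lemma~\ref{lem:hard}, with positions in the bundles in place of shifts, $\chi_h$ is at most twice the size of the largest bundle. Hence $E(\chi_h)\le(2+o(1))w$. There are only finitely many possible skeletons, so one of them occurs for infinitely many $n$.
\end{proof}

\section{Tall Stacks}\label{sec:tall}

For the bound in terms of $n$, we split the input into parts that satisfy the midnight condition, as Demange and Olsen~\cite{DO} do. We use earlier departure times as the common points, and we organize them by the logarithmic method of Bentley and Saxe~\cite{BS}.

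\begin{lemma}\label{lem:log}
A proper coloring with at most $1+\omega(1+\log_2n)^2$ colors can be computed online in polynomial time.
\end{lemma}

\begin{proof}
Number the items $0,\dots,n-1$. For each $a\ge0$ such that $\lfloor i/2^a\rfloor$ is odd, define the block
$$Q_a(i)=\{j:\lfloor j/2^a\rfloor=\lfloor i/2^a\rfloor-1\}\enspace .$$
These blocks partition $\{0,\dots,i-1\}$, and blocks with larger $a$ come earlier. Sort the departure times of a block as $z_1<\dots<z_{2^a}$, and let the \emph{level} of $z_m$ be the largest $b$ such that $2^b$ divides $m$. Between two departure times of the same level there is one of a higher level.

If $I_i$ contains no departure time of an earlier item, give it the color $0$. Otherwise, let $a$ be maximal such that $I_i$ contains a departure time of $Q_a(i)$. Among those departure times in $I_i$, let $z$ be the one of highest level, and let $b$ be its level. Add $I_i$ to the group labeled $(Q_a(i),z)$, and give it the color $(a,b,g)$, where $g$ is its rank in the group. All members of the group contain $z$, so $g\le\omega$. Since $0\le b\le a\le\log_2n$, the number of colors is as claimed.

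Suppose that $I_j$ and $I_i$ overlap, where $j<i$, and that they have the same color. As $y_j\in I_i$, this color is a triple $(a,b,g)$. By the maximality of $a$, the index $j$ does not precede $Q_a(i)$, so $\lfloor j/2^a\rfloor$ is either $\lfloor i/2^a\rfloor-1$ or $\lfloor i/2^a\rfloor$. It is odd, so $Q_a(j)=Q_a(i)$. If the two items had chosen different points of level $b$, then the interval $I_i\cup I_j$ would contain a point of a higher level, contradicting one of the choices. So they have the same rank in the same group, which contradicts Lemma~\ref{lem:rank}.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:tall})]
(a) Simulate three proper colorings of the whole input with disjoint sets of colors: that of Algorithm Z, that of Lemma~\ref{lem:log}, and the coloring by rank, which uses $c$ colors. Give each item its color from a simulation that has used the fewest colors so far, the current item included. The result is proper. At the last time a simulation is selected, it has used no more colors than any of the three uses in the end. The total is thus at most three times the smallest of the three totals. Now apply Lemma~\ref{lem:capacity} and~(\ref{eq:opt}).

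(b) Apply Lemma~\ref{lem:hard} with the largest $k$ such that $7\cdot k!\le\mu$, and let $w\to\infty$. The ratio is at least $(k+1)/4$, and $k=(1+o(1))\ln\mu/\ln\ln\mu$.
\end{proof}

\section*{Conclusion}

On arbitrary input, not knowing the future costs a factor $\Theta(\sqrt h)$ in the number of stacks, and neither randomization nor a large storage area changes this order. A single deterministic algorithm attains it, and the same algorithm is asymptotically optimal whenever $\omega/\omega'=o(1/h^2)$.

The leading constants in Theorem~\ref{thm:main} differ by a factor of $8$, and $\sqrt{8h}+3$ improves on the trivial ratio $h$ only for $h\ge14$. The exact ratio for small capacities therefore remains open. For unbounded capacity, a gap remains between $\Omega(\log n)$ and $O(\log^2n)$.

\begin{thebibliography}{99}

\bibitem{AD} D. Aldous and P. Diaconis. Longest increasing subsequences: from patience sorting to the Baik--Deift--Johansson theorem. \emph{Bulletin of the American Mathematical Society}, 36(4):413--432, 1999.

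\bibitem{Avriel} M. Avriel, M. Penn, and N. Shpirer. Container ship stowage problem: complexity and connection to the coloring of circle graphs. \emph{Discrete Applied Mathematics}, 103:271--279, 2000.

\bibitem{BS} J. L. Bentley and J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. \emph{Journal of Algorithms}, 1(4):301--358, 1980.

\bibitem{Cornelsen} S. Cornelsen and G. Di Stefano. Track assignment. \emph{Journal of Discrete Algorithms}, 5(2):250--261, 2007.

\bibitem{DM} J. Davies and R. McCarty. Circle graphs are quadratically $\chi$-bounded. \emph{Bulletin of the London Mathematical Society}, 53(3):673--679, 2021.

\bibitem{DDL} M. Demange, G. Di Stefano, and B. Leroy-Beaulieu. On the online track assignment problem. \emph{Discrete Applied Mathematics}, 160(7--8):1072--1093, 2012.

\bibitem{DO} M. Demange and M. Olsen. A note on online colouring problems in overlap graphs and their complements. In \emph{WALCOM 2018}, LNCS 10755, pages 144--155. Springer, 2018.

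\bibitem{KW} T. Krawczyk and B. Walczak. On-line approach to off-line coloring problems on graphs with geometric representations. \emph{Combinatorica}, 37(6):1139--1179, 2017.

\bibitem{Olsen} M. Olsen. Online stacking with a few load/unload points. arXiv:2606.21376, 2026.

\bibitem{OG} M. Olsen and A. Gross. An asymptotically optimal algorithm for online stacking. arXiv:2006.05740, 2020. Journal version, with L. N. Andersen: \emph{Mathematical Methods of Operations Research}, 97(2):161--178, 2023. Lemma numbers refer to the arXiv version.

\bibitem{Pawlik} A. Pawlik, J. Kozik, T. Krawczyk, M. Laso\'n, P. Micek, W. T. Trotter, and B. Walczak. Triangle-free geometric intersection graphs with large chromatic number. \emph{Discrete \& Computational Geometry}, 50(3):714--726, 2013.

\bibitem{Walczak} B. Walczak. Triangle-free geometric intersection graphs with no large independent sets. \emph{Discrete \& Computational Geometry}, 53(1):221--225, 2015.

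\end{thebibliography}

\end{document}
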